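# The Limits of Variable Screening for Growth-at-Risk Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how large a coefficient must be before any screening method can find it in a high-dimensional linear quantile model, such as those used for growth-at-risk (GaR). With $n$ independent observations, $p\ge n$ predictors and $s\le p^{1/2-\varepsilon}$ nonzero coefficients, the minimax screening boundary is of order $\sqrt{\log p/n}+(s\log p/n)^{5/6}$, truncated at one. Without sparsity, and for $p\ge n\log n$, it is of order $\log(p/n)/\log n$, truncated at one, for both independent and geometrically $\beta$-mixing data. The lower bounds hold for independent predictors with a known distribution, where a conditional mean can be screened at level $\sqrt{\log p/n}$ whatever the sparsity. They arise because many weak predictors can conceal a strong one. Two polynomial-time algorithms attain the boundaries under an unknown design.

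Keywords: variable screening; quantile regression; minimax rate; high dimensional time series; growth-at-risk.

## 1 Introduction

Growth-at-risk, a lower conditional quantile of future GDP growth, has become a standard measure of macroeconomic vulnerability since Adrian, Boyarchenko, and Giannone (2019). Which variables predict it is disputed (Plagborg-Møller, Reichlin, Ricco, and Hasenzagl, 2020). Chen and Lee (2022, 2024) approach the dispute by screening hundreds of series with quantile partial correlation (QPC). The appeal of screening is that it might locate the important predictors even when the full model is too large to estimate.

Screening goes back to Fan and Lv (2008) and Wang (2009). Quantile versions include He, Wang, and Hong (2013) and Ma, Li, and Tsai (2017), whose theory Chen and Lee extend to $\beta$-mixing data. These guarantees assume that each relevant predictor has a large screening utility, either marginally or given a small conditioning set. However, the lemma that links QPC to a regression coefficient conditions on *all* other predictors. It has therefore remained unclear whether a large coefficient is enough for a predictor to be found.

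For a conditional mean with independent predictors, it is enough. Suppose the predictors are independent signs, the coefficient vector has bounded length, the errors are sub-exponential, and $\log p\le n$. By Bernstein's inequality, marginal covariances then estimate all coefficients to accuracy $\sqrt{\log p/n}$, however many are nonzero.

We show that quantiles behave differently, and we find the exact order of the boundary in two regimes.

* **Sparse models.** The boundary is $\sqrt{\log p/n}+(s\log p/n)^{5/6}$. It exceeds the boundary for the mean once $s\gg(n/\log p)^{2/5}$.
* **Models without sparsity.** The boundary is $\log(p/n)/\log n$. If $p=n^{1+a}$ with $a>0$, a predictor can have a coefficient of constant size, while all others are at most $n^{-1/2}$, and still be missed by every method. If $p=n^{1+o(1)}$, all coefficients can be estimated consistently in the maximum norm, even when $p/n\to\infty$.

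To our knowledge both boundaries are new. In sparse models, thresholding the penalized estimator of Belloni and Chernozhukov (2011) finds coefficients of order $\sqrt{s\log p/n}$. Debiased quantile estimators (Zhao, Kolar, and Liu, 2014; Belloni, Chernozhukov, and Kato, 2019) do better under a further sparsity condition on an inverse Hessian or an auxiliary regression, which we do not impose. In mean regression, an unknown design costs a term $s\log p/n$ (Cai and Guo, 2017). Without sparsity, Verzelen and Gassiat (2018) and Kong and Valiant (2018) locate the frontier $p=n^{1+o(1)}$ for estimating explained variance under an unknown design. Chen, Liu, and Mukherjee (2024) treat generalized linear models with $p$ proportional to $n$. In our problem, knowing the design does not help.

Several of our tools are borrowed. The first algorithm combines one-step debiasing (Javanmard and Montanari, 2014) with approachability under an exponential potential (Blackwell, 1956; Cesa-Bianchi and Lugosi, 2006). The second estimates a polynomial approximation without bias, as do Lepski, Nemirovski, and Spokoiny (1999) and Kong and Valiant (2018). Matching moments along a hidden direction is familiar from Diakonikolas, Kane, and Stewart (2017). The new ingredients are two families of distributions that conceal a predictor while keeping the quantile exactly linear, and a multiscale expansion of gradient descent that reaches accuracy $\delta$ with degree $O(1/\delta)$.

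Section 2 gives the model and the algorithms. Section 3 proves the lower and upper bounds. Section 4 discusses their meaning for GaR, and Section 5 concludes. The lemmas are proved in the appendix.

We write $\psi_\tau(u)=\tau-1(u<0)$ and $\rho_\tau(u)=u\psi_\tau(u)$. The Euclidean norm is $\|\cdot\|$, the moment norms are $\|\cdot\|_{L^q}$, and $e_j$ is the $j$th unit vector. The level $\tau\in(0,1)$ is fixed. Positive constants $c,C$ may change from line to line. They depend only on $\tau$, on the constant $L$ of Section 3, and on $\varepsilon$ where it appears.

## 2 Model and screening approach

We observe a stationary sequence $\{Y_{i+1},X_i\}_{i=1}^n$ with $X_i\in\mathbb R^p$, possibly including a constant, and
$$Q_{Y_{i+1}}(\tau|X_i)=X_i^T\beta .$$
A generic pair is $(Y,X)$, with conditional distribution function $F(\cdot|X)$ and density $f(\cdot|X)$. A *screening rule of size $d$* is any possibly randomized map from the data to a set $\hat M\subseteq\{1,\dots,p\}$ with $|\hat M|\le d$. Forward QPC selection with at most $d$ steps is an example. The aim is to retain the strong predictors
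$$M_\delta=\{j:|\beta_j|\ge\delta\}.$$
The other coefficients need not vanish.

Both algorithms use every $t_n$th observation, where $t_n$ is given in Section 3 and equals one for independent data. Put $n_*=\lfloor n/t_n\rfloor$. The tuning constants are specified in the proofs.

The first algorithm is for models with at most $s$ nonzero coefficients. Let $\varsigma=\sqrt{s\log p/n_*}$. If $\varsigma$ exceeds a small constant $c_*$, the algorithm returns zero.

**Algorithm 1**

1. Form three batches of size $N=\lfloor n_*/3\rfloor$. On the first, let $\tilde\beta$ minimize $N^{-1}\sum_i\rho_\tau(Y_{i+1}-X_i^Tb)+\lambda\|b\|_1$, with $\lambda=C_\lambda\sqrt{\log p/N}$.
2. On the second, put $h=\varsigma^{2/3}$, $\gamma=\sqrt{h\log p/N}$ and $k_i=1(|Y_{i+1}-X_i^T\tilde\beta|\le h)/(2h)$. For each $j$, start from $S_0=0\in\mathbb R^p$ and iterate
$$v_i=\sinh(\gamma S_{i-1}),\qquad a_i=-2L^2\frac{v_i}{\|v_i\|},\qquad S_i=S_{i-1}+k_iX_iX_i^Ta_i-e_j .$$
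Here $\sinh$ acts coordinatewise, and $a_i=0$ if $v_i=0$. Let $\bar a_j=N^{-1}\sum_ia_i$.
3. On the third, compute $\hat\beta_j=\tilde\beta_j+N^{-1}\sum_i\bar a_j^TX_i\,\psi_\tau(Y_{i+1}-X_i^T\tilde\beta)$.

The correction in step 3 resembles the numerator of the sample QPC, with $\bar a_j^TX_i$ in place of the least squares residual.

The second algorithm needs no sparsity. Let $\zeta$ have density proportional to $(\sin(t/4)/t)^4$, and define the smoothed score $\psi^h(y)=E\psi_\tau(y+h\zeta)$. For a polynomial $\Phi$, let $\Phi(\partial)$ be the corresponding differential operator in $y$. Given constants $\eta,C_0>0$ and $r,c_0\in(0,1)$, put
$$h_m=\sqrt{c_0r^m},\qquad l_m=\min\big(\{k\ge0:Lr^k\le h_m\}\cup\{m\}\big),\qquad J_{mk}=\Big\lceil C_0(k+1)^2\frac{L^2r^{2k}}{h_m^2}\Big\rceil ,$$
$$T_0=1,\qquad T_{m+1}=1+T_m+T_{l_m}+\sum_{0\le k<l_m}J_{mk}(T_k+T_{k+1}).\tag{1}$$

**Algorithm 2**

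1. Form $\lceil\log n\rceil$ batches of size $N=\lfloor n_*/\lceil\log n\rceil\rfloor$.
2. A copy of $\hat b_0$ is the zero vector. To build a copy of $\hat b_{m+1}$, first build the following copies from disjoint batches.

   (a) One of $\hat b_m$ and one of $\hat b_{l_m}$, with difference $V_0$.

   (b) For each $k<l_m$ and $1\le t\le J_{mk}$, one of $\hat b_{k+1}$ and one of $\hat b_k$, with difference $V_{kt}$.

   Then, with the copy $\hat b_m$ from (a), compute on a further batch
$$\hat b_{m+1}=\hat b_m+\frac\eta N\sum_iX_i\,\Phi_i(\partial)\psi^{h_m}(Y_{i+1}),$$
$$\Phi_i(z)=(1-zX_i^TV_0)\prod_{k<l_m}\ \sum_{j=0}^{J_{mk}}\frac{(-z)^j}{j!}\prod_{t=1}^jX_i^TV_{kt}.$$
3. Return $\hat\beta=\hat b_m$ for the largest $m$ with $T_m\le\log n/(16\log(p/n))$. Return zero if there is no such $m$.

A copy of $\hat b_m$ uses fewer than $T_m$ batches, so there are enough of them.

## 3 Theory of quantile screening

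Fix $L\ge15/(\tau(1-\tau))$.

**Assumption 3.1.** *The process $\{Y_{i+1},X_i\}$ is stationary, with $\beta$-mixing coefficients $\beta_{\rm mix}(k)\le Ae^{-k/L}$ for a given $A\in[0,p]$.*

**Assumption 3.2.** *For all $a$ and $q\ge2$, $\|a^TX\|_{L^q}\le L\sqrt q\|a\|$. Also $\lambda_{\min}(EXX^T)\ge1/L$.*

**Assumption 3.3.** *The density $f(y|X)$ is at most $L$, is $L$-Lipschitz in $y$, and is at least $1/L$ when $|y-X^T\beta|\le1/L$.*

**Assumption 3.4.** $\|\beta\|\le L$.

*Remark 1.* Independent data correspond to $A=0$. Assumption 3.3 is the Lipschitz condition of the QPC literature, with the lower bound imposed only near the quantile. The dependence of the density on $X$ is otherwise unrestricted.

Let $\mathcal P(s)$ be the class of laws satisfying the model and these assumptions with at most $s$ nonzero coefficients. The two rates are
$$\delta_{\rm sp}(n)=\min\Big\{1,\sqrt{\frac{\log p}n}+\Big(\frac{s\log p}n\Big)^{5/6}\Big\},\qquad \delta_{\rm de}=\min\Big\{1,\frac{\log(p/n)}{\log n}\Big\}.$$

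### 3.1 Lower bounds under the i.i.d. scenario

In this subsection the observations are independent and $X$ is uniform on $\{-1,1\}^p$. Let $G(t)=\tau e^t/(1-\tau+\tau e^t)$ and $g=G'$. Then $G(0)=\tau$ and $|g'|\le g\le1/4$, so
$$g(t+v)\le e^{|v|}g(t),\qquad g(t)\ge\tau(1-\tau)e^{-|t|}.\tag{2}$$
Let $U=s_0^{-1/2}\sum_{b=1}^{s_0}\xi_b$, where the $\xi_b$ are independent uniform signs.

For $\sigma,\delta\in(0,1]$, call a function $D(y,x,u)$ on $\mathbb R\times\{-1,1\}\times\mathbb R$, smooth in $(y,u)$, a *$(\sigma,\delta,K)$-mask* if:

1. $f(y|x,u)=g(y-\sigma u)+D(y,x,u)$ is a density in $y$ with $\tau$-quantile $\sigma u+\delta x$;
2. $|D|\le g(y-\sigma u)/2$ and $|\partial_yD|\le1/2$;
3. $E[D(y,x,U)U^k]=0$ for all $y,x$ and $0\le k<K$.

Thus $x$ moves the quantile by $\delta x$, yet it has no effect on any average of the density against a polynomial in $U$ of degree below $K$.

**Lemma 1.** *For every $s_0\ge1$ and $\sigma\in(0,1]$ there is a $(\sigma,c\sigma^{5/3},1)$-mask with $\int D^2/g(y-\sigma u)\,dy\le\sigma^2$ for all $x,u$.*

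**Lemma 2.** *For every integer $K\ge1$ and $s_0\ge CK$ there is a $(1,c/K,K)$-mask with $|\partial_uD|\le g(y-u)/2$.*

To use a mask, call the first $\lceil p/2\rceil$ predictors *candidates*. Among the others, form $s_0$ disjoint blocks of size $R=\lfloor p/(2s_0)\rfloor$. A vector $\theta\in\{1,\dots,R\}^{s_0}$ picks one predictor from each block. Let $U_\theta$ be their sum divided by $\sqrt{s_0}$.

For a candidate $j$, let $P_{j,\theta}$ be the law of the sample when $Y$ has conditional density $f(\cdot|X_j,U_\theta)$. The conditional quantile is $\delta X_j+\sigma U_\theta$. By (2) and the lower bound on $L$, this law belongs to $\mathcal P(s_0+1)$. Let $\bar P_j$ be its average over uniform $\theta$.

**Lemma 3.** *In each case below there is a law $Q$, not depending on $j$, with the stated property.*

*(a) For the mask of Lemma 1, $\chi^2(\bar P_j\|Q)\le\exp(s_0e^{C_1n\sigma^2/s_0}/R)-1$.*

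*(b) For the mask of Lemma 2, $TV(\bar P_j,Q)\le n(e^{C_2n/s_0}/R)^{K/4}$.*

A rule of size $d$ satisfies $\sum_jQ(j\in\hat M)\le d$. Averaging over the candidates and over $\theta$ therefore gives
$$\min_{j,\theta}P_{j,\theta}(j\in\hat M)\le 2d/p+\max_jTV(\bar P_j,Q).\tag{3}$$

**Theorem 1.** *Fix $\varepsilon\in(0,1/2)$, and let $p\ge n\ge2$ and $1\le s\le p^{1/2-\varepsilon}$. For every rule of size $d\le p^{1-\varepsilon}$ there are an i.i.d. law $P\in\mathcal P(s)$ and an index $j$ such that*
$$\beta_j\ge c\,\delta_{\rm sp}(n),\qquad P(j\in\hat M)\le Cp^{-\varepsilon/4}.$$

*Proof.* It suffices to treat the two terms of the rate separately.

For the first, let $P_j$ give $Y$ the conditional density $g(y-\delta X_j)$, with $\delta^2=\min\{1,\varepsilon\log p/(6n)\}$, and let $P_0$ use $g(y)$. By (2), the $\chi^2$ divergence per observation is at most $(e^\delta-1)^2\le3\delta^2$. The Cauchy–Schwarz inequality gives
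$$\frac1p\sum_jP_j(j\in\hat M)\le\Big(\frac{e^{3n\delta^2}}p\sum_jP_0(j\in\hat M)\Big)^{1/2}\le p^{-\varepsilon/4}.$$
This settles the case $s=1$, where the first term dominates.

For the second term and $s\ge2$, use Lemma 1 with $s_0=s-1$ and $\sigma^2=\min\{1,\varepsilon s_0\log p/(C_1n)\}$. Then
$$s_0e^{C_1n\sigma^2/s_0}/R\le4s_0^2p^{\varepsilon-1}\le4p^{-\varepsilon}.$$
By Lemma 3(a), the total variation distance in (3) is at most $Cp^{-\varepsilon/2}$. Finally, $\beta_j=c\sigma^{5/3}\ge c\min\{1,(s\log p/n)^{5/6}\}$. ∎

**Theorem 2.** *Let $n$ be sufficiently large and $p\ge n\log n$. For every rule of size $d$ there are an i.i.d. law $P\in\mathcal P(n+1)$ and an index $j$ such that*
$$\beta_j\ge c\,\delta_{\rm de},\qquad \max_{k\ne j}|\beta_k|\le n^{-1/2},\qquad P(j\in\hat M)\le2d/p+1/n .$$

*Proof.* Take $s_0=n$ and $K=\lceil16\log n/\log R\rceil$. For large $n$ we have $s_0\ge CK$ and $R\ge e^{2C_2}$. Lemmas 2 and 3(b) give $TV(\bar P_j,Q)\le nR^{-K/8}\le1/n$. Since $\log R\ge c\log(p/n)$, the coefficient $c/K$ is at least $c\,\delta_{\rm de}$. Apply (3). ∎

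### 3.2 Upper bounds under mixing processes

Set $t_n=1+\lceil L\log(1+An^2)\rceil$. The joint law of $k$ observations spaced $t$ periods apart is within $(k-1)\beta_{\rm mix}(t)$ of the product law in total variation (Yu, 1994). Since $n\beta_{\rm mix}(t_n)\le1/n$, we may treat the retained observations as independent at a cost of $1/n$ in probability. Lemmas 5 to 8 are stated for independent observations.

Define the population score $\Psi(b)=E[X\psi_\tau(Y-X^Tb)]$, so that $\Psi(\beta)=0$.

**Lemma 4.** *There is $\mu>0$, depending only on $L$, such that for $\|w\|\le L$,*
$$-w^T\Psi(\beta+w)\ge\mu\|w\|^2,\qquad\|\Psi(\beta+w)\|\le2L^3\|w\|.$$

**Lemma 5.** *In $\mathcal P(s)$ with $\varsigma\le c_*$, we have $\|\tilde\beta-\beta\|\le C\varsigma$ and $\|\tilde\beta-\beta\|_1\le C\sqrt s\,\varsigma$ with probability at least $1-2/p$.*

**Lemma 6.** *Condition on a value of $\tilde\beta$ satisfying the bounds of Lemma 5, and let $H=E[k_iX_iX_i^T]$. With probability at least $1-C/p$,*
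$$\max_j\|H\bar a_j-e_j\|_\infty\le C\sqrt{\log p/(Nh)}.$$

**Theorem 3.** *Let $p\ge n$. Uniformly over $\mathcal P(s)$, Algorithm 1 satisfies $\|\hat\beta-\beta\|_\infty\le C\delta_{\rm sp}(n_*)$ with probability at least $1-C/n$.*

*Proof.* If $\varsigma>c_*$, the claim follows from $\|\beta\|\le L$. Otherwise condition on the first two batches, on the events of Lemmas 5 and 6, and put $w=\tilde\beta-\beta$.

Since $\|\bar a_j\|\le2L^2$, the summands in step 3 are sub-Gaussian. With probability at least $1-1/p$, for all $j$,
$$\hat\beta_j-\beta_j=(e_j-H\bar a_j)^Tw+\bar a_j^T\big(\Psi(\tilde\beta)+Hw\big)+O\big(\sqrt{\log p/N}\big).$$
By the two lemmas, the first term is at most $C\varsigma^2/\sqrt h$ in absolute value. Assumption 3.3 gives
$$\big|F(X^T\tilde\beta|X)-\tau-f(X^T\tilde\beta|X)X^Tw\big|\le L(X^Tw)^2,\qquad\big|E[k_i|X_i]-f(X_i^T\tilde\beta|X_i)\big|\le Lh .$$
By Assumption 3.2, the second term is therefore at most $C(\varsigma^2+h\varsigma)$. With $h=\varsigma^{2/3}$, both terms are $O(\varsigma^{5/3})$. ∎

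*Remark 2.* The exponent $5/6$ has a simple source. Correcting the pilot error requires the direction in which the density at the quantile varies with $X$. A Lipschitz density reveals that direction only to accuracy $h+\varsigma/\sqrt h$, and this error multiplies the pilot error $\varsigma$. Theorem 1 shows that no method avoids the product.

We turn to Algorithm 2 and write $b_m=E\hat b_m$.

**Lemma 7.** *The constants $\eta,r,c_0,C_0$ can be chosen, depending only on $L$, so that $\|b_m-\beta\|\le Lr^m$ and $T_m\le Cr^{-m}$ for all $m$.*

**Lemma 8.** *If $n$ is sufficiently large, $p\ge n\log n$ and $T_m\le\log n/(16\log(p/n))$, then $E\|\hat b_m-b_m\|_\infty^4\le n^{-1/2}$.*

**Theorem 4.** *Let $n$ be sufficiently large and $p\ge n\log n$. Uniformly over $\mathcal P(p)$, Algorithm 2 satisfies $\|\hat\beta-\beta\|_\infty\le C\delta_{\rm de}$ with probability at least $1-n^{-1/3}$.*

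*Proof.* If no $m$ qualifies in step 3, then $\delta_{\rm de}\ge1/16$ and the zero vector suffices. Otherwise, Lemma 7 and the maximality of $m$ give
$$Cr^{-m-1}\ge T_{m+1}>\frac{\log n}{16\log(p/n)}.$$
Hence $\|b_m-\beta\|\le C\delta_{\rm de}$. Since $\delta_{\rm de}\ge1/\log n$, Lemma 8 and Markov's inequality give $P(\|\hat b_m-b_m\|_\infty>\delta_{\rm de})\le n^{-1/2}\log^4n$. Adding the $1/n$ for dependence completes the proof. ∎

Define the *screening boundary* $\delta^*(s,d)$ as the infimum of those $\delta$ for which some rule of size $d$ has $P(M_\delta\subseteq\hat M)\ge0.9$ for every $P\in\mathcal P(s)$.

**Theorem 5.** *Let $n$ be sufficiently large.*

*(a) If $A=0$, $p\ge n$, $1\le s\le p^{1/2-\varepsilon}$ and $s\le d\le p^{1-\varepsilon}$, then $c\,\delta_{\rm sp}(n)\le\delta^*(s,d)\le C\delta_{\rm sp}(n)$.*

*(b) If $0\le A\le p$, $p\ge n\log n$, $n<s\le p$ and $\log^2n\le d\le p/4$, then $c\,\delta_{\rm de}\le\delta^*(s,d)\le C\delta_{\rm de}$.*

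*In both cases the upper bound is attained by a rule that, with probability tending to one, selects no predictor with a zero coefficient.*

*Proof.* The lower bounds are Theorems 1 and 2.

Let $\Delta$ be the error bound of Theorem 3 or 4, with its constant taken to be at least $L$. Select $\hat M=\{j:|\hat\beta_j|>2\Delta\}$, replacing it by the empty set if it has more than $d$ elements. When $\|\hat\beta-\beta\|_\infty\le\Delta$, the thresholded set contains $M_{4\Delta}$ and is contained in $M_\Delta$. Its size is then at most $\min\{s,L^2/\Delta^2\}\le d$, so no replacement occurs. ∎

## 4 Implications for growth-at-risk

The distributions behind Theorems 1 and 2 have a structure familiar from the GaR debate. The quantile depends on one specific series $X_j$ and on a broad index $U_\theta$ of many individually weak series. The index changes the shape of the distribution so that $X_j$ alone is exactly independent of the outcome. Seeing the effect of $X_j$ requires information about the index, which the sample is too short to supply.

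The lower bounds apply to forward QPC selection with any stopping rule that respects the size limit. A lower bound on QPC given small conditioning sets is therefore a substantive assumption, and it cannot be replaced by a comparable bound on the coefficient.

For independent data with $p\ge n^3$ and lists of size $n$, the boundary tends to zero if and only if $s\log p/n\to0$. This follows from Theorem 5(a) with $\varepsilon=1/6$ and monotonicity in $s$. By Lemma 5, the same condition makes the whole coefficient vector consistently estimable. In this regime, uniformly reliable quantile screening needs as much sparsity as estimation does.

These are worst-case statements, and they do not show that any particular empirical finding is wrong. The algorithms establish attainability, and their constants are not designed for short quarterly samples.

## 5 Conclusion

We have found the minimax boundary for screening a linear conditional quantile in sparse models and in models without sparsity. In both, weak predictors can conceal a strong one, even when the predictors are independent.

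Some cases remain open. Under mixing, our sparse upper bound has $n_*$ in place of $n$, which is a logarithmic loss. We have not determined the boundary for $\sqrt p\lesssim s\le n$, or for dense models with $n\le p<n\log n$. Our assumptions also exclude pervasive factors and quantile levels tending to zero.

## A Proofs

For $B\subseteq\{1,\dots,s_0\}$, write $\xi_B=\prod_{b\in B}\xi_b$. The Krawtchouk polynomials $P_k(U)=\binom{s_0}k^{-1/2}\sum_{|B|=k}\xi_B$ are orthonormal, and $P_k$ has degree $k$. When a function of $U$ is expanded in the basis $\{\xi_B\}$, the coefficient of $\xi_B$ depends only on $|B|$. It is proportional to the inner product of the function with $P_{|B|}$. We also use $Ee^{tU}\le e^{t^2/2}$, $EU^4\le3$ and $Ee^{U^2/4}\le\sqrt2$.

Both masks are built in the same way. Suppose that $W(z,u)$ vanishes as $|z|\to\infty$, that $W(\sigma u,u)=1$, and that $E[W(z,U)U^k]=0$ for $k<K$. Set
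$$F(y|x,u)=G(y-\sigma u)+(\tau-G(\delta x))W(y-\delta x,u),\qquad D=(\tau-G(\delta x))\,\partial_zW(y-\delta x,u).\tag{4}$$
Then $F(\sigma u+\delta x|x,u)=\tau$, and property 3 of a mask holds. Property 2 makes $F$ strictly increasing, and so implies property 1. It remains only to bound derivatives, using $|\tau-G(\delta x)|\le\delta/4$.

### A.1 Proof of lemma 1

Let $h=\sigma^{2/3}\ge\sigma$, $\delta=c\sigma h$ and $\phi(t)=e^{-t^2/2}$. Jensen's inequality under the weight $U^2$ gives $E[U^2\phi(U)]\ge e^{-3/2}$. Define
$$W(z,u)=\phi\Big(\frac{z-\sigma u}h\Big)+\frac{z-\sigma u}\sigma\,u\phi(u)\,\kappa(z),\qquad\kappa(z)=\frac{E\phi((z-\sigma U)/h)}{E[U^2\phi(U)]}.$$
Then $W(\sigma u,u)=1$. Also $EW(z,U)=0$, because $E[U\phi(U)]=0$.

Since $\sigma\le h$, we have $|\kappa^{(k)}(z)|\le Ch^{-k}e^{-2|z|/h}$ for $k\le2$, and $|z-\sigma u|/h\le|z|/h+|u|$. Hence
$$|\partial_z^kW(z,u)|\le C\sigma^{-1}h^{1-k}e^{-|z-\sigma u|/h},\qquad k=0,1,2.$$
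As $\delta\le h$, formula (4) gives $|D|\le Cch\,e^{-|y-\sigma u|/h}$ and $|\partial_yD|\le Cc$. For small $c$, property 2 follows from (2), and $\int D^2/g(y-\sigma u)\,dy\le Cc^2h^3\le\sigma^2$. ∎

### A.2 Proof of lemma 2

Let $\omega=A_0\sqrt K$ for a large absolute constant $A_0$, and assume $s_0\ge4\omega^2$. In steps 1 to 3, $C$ does not depend on $A_0$. Let $\mathcal V$ be the space of polynomials of degree below $K$, with the norm of $L^2(U)$, and let $\Pi$ be the orthogonal projection onto it. Put $\varphi(t)=e^{-t^2/2}\cos\omega t$ and $w(u)=e^{-u^2/8}$.

*Step 1: $\varphi(z-U)$ is almost orthogonal to $\mathcal V$.* We have $e^{\mathrm itU}=\prod_b\{\cos(t/\sqrt{s_0})+\mathrm i\xi_b\sin(t/\sqrt{s_0})\}$. So, for $|t-\omega|\le\omega/2$,
$$\|\Pi e^{\mathrm itU}\|_{L^2}^2=P\big({\rm Bin}(s_0,\sin^2(t/\sqrt{s_0}))<K\big)\le2^Ke^{-s_0\sin^2(t/\sqrt{s_0})/2}\le2^Ke^{-\omega^2/32}.$$
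Now $\varphi(t)=E\cos\Theta t$ with $\Theta\sim N(\omega,1)$. Splitting on the event $|\Theta-\omega|\le\omega/2$ bounds $\|\Pi\varphi^{(k)}(z-U)\|_{L^2}$ by $C\omega^22^Ke^{-\omega^2/64}$ for $k\le2$. The same norm is at most $C\omega^2e^{-2|z|}$, because $|\varphi^{(k)}(t)|\le C\omega^2e^{-2|t|}$. Taking the geometric mean,
$$\|\Pi\varphi^{(k)}(z-U)\|_{L^2}\le C\omega^22^Ke^{-\omega^2/128}e^{-|z|}.\tag{5}$$

*Step 2: pointwise bounds on $\mathcal V$.* Expanding $\prod_b(1+t\xi_b/\sqrt{s_0})$ shows that $s_0^{-k/2}\binom{s_0}k^{1/2}P_k(u)$ is the coefficient of $t^k$ in
$$(1-t^2/s_0)^{s_0/2}\exp\big(u\sqrt{s_0}\,{\rm artanh}(t/\sqrt{s_0})\big).$$
This holds for all complex $u$, since both sides are polynomials of degree $k$ that agree on the support of $U$. For $1\le k<K$, apply Cauchy's estimate on $|t|=\sqrt k\le\sqrt{s_0}/2$ and use $\binom{s_0}k\ge(s_0/k)^k$. The result is $|P_k(u)|\le e^{k/2+2\sqrt k|u|}$.

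A second Cauchy estimate, on unit discs, then gives for $v\in\mathcal V$, real $u$ and $l\le2$,
$$|(wv)^{(l)}(u)|\le e^{CK}e^{-|u|}\|v\|_{L^2}.\tag{6}$$

*Step 3: removing the projection.* Bonami's inequality states that $\|v\|_{L^4}\le3^{K/2}\|v\|_{L^2}$ for polynomials of degree at most $K$ in independent signs (O'Donnell, 2014, Chapter 9). By Hölder's inequality,
$$Ev^2\le(Ewv^2)^{1/2}(Ew^{-2})^{1/4}\|v\|_{L^4},$$
so $Ewv^2\ge3^{-K}Ev^2/2$. The operator $\mathcal Tv=\Pi(wv)$ on $\mathcal V$ therefore has an inverse of norm at most $2\cdot3^K$. Define
$$\Gamma(z,u)=w(u)\,\big[\mathcal T^{-1}\Pi\varphi(z-\cdot)\big](u).$$
Then $\varphi(z-\cdot)-\Gamma(z,\cdot)$ is orthogonal to $\mathcal V$. By (5) and (6), for $k+l\le2$ and $A_0$ large,
$$|\partial_z^k\partial_u^l\Gamma|\le\omega^2e^{CK-\omega^2/128}e^{-|z|-|u|}\le\tfrac14e^{-|z|-|u|}.$$

*Step 4: the mask.* Put
$$W(z,u)=\frac{\varphi(z-u)-\Gamma(z,u)}{1-\Gamma(z,z)}.$$
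Then $W(u,u)=1$, and $W(z,\cdot)$ is orthogonal to $\mathcal V$. All partial derivatives of $W$ of order at most two are bounded by $CKe^{-|z-u|}$. Take $\sigma=1$ and $\delta=c/K$ in (4). For small $c$, (2) shows that $|D|$, $|\partial_yD|$ and $|\partial_uD|$ are all at most $g(y-u)/2$. ∎

### A.3 Proof of lemma 3

(a) Let $f_0(y)=Eg(y-\sigma U)$, which equals $Ef(y|x,U)$ by property 3. Under $Q$, let $Y$ have density $f_0$ and be independent of $X$. The likelihood ratio of one observation has an expansion
$$f(y|x,U)/f_0(y)=1+\sum_{B\ne\emptyset}\ell_B(y,x)\xi_B .$$
Let $I=\sum_{B\neq\emptyset}E_Q\ell_B^2$ be its variance. From (2),
$$f_0(y)\ge g(y)/e,\qquad{\rm var}\,g(y-\sigma U)\le C\sigma^2g(y)^2,\qquad1/g(y)\le e^{|u|}/g(y-\sigma u).$$
Together with the integral bound in Lemma 1, these give $I\le C_1\sigma^2$.

Suppose $\theta$ and $\theta'$ agree on a set $O$ of $k$ blocks. The inner product of their one-observation likelihood ratios is
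$$1+\sum_{\emptyset\ne B\subseteq O}E_Q\ell_B^2\le1+Ik/s_0,$$
because $\binom kl/\binom{s_0}l\le k/s_0$ for $l\ge1$. For independent uniform $\theta,\theta'$, we have $k\sim{\rm Bin}(s_0,1/R)$. Thus $1+\chi^2\le Ee^{nIk/s_0}\le\exp(s_0e^{nI/s_0}/R)$.

(b) Let $P^{(t)}$ be the law under which $\theta$ is uniform, the first $t$ observations use $f(y|X_j,U_\theta)$, and the others use $g(y-U_\theta)$. Then $P^{(n)}$ gives the data the law $\bar P_j$. Let $Q$ be the law of the data under $P^{(0)}$, which does not depend on $j$.

Fix $t$, and let $Z$ consist of all observations except the $t$th. The pair $(\theta,Z)$ has the same law under $P^{(t)}$ and $P^{(t-1)}$. Let $\varpi$ be the conditional law of $\theta$ given $Z$. The total variation distance between the two laws of the data is
$$TV_t=\frac12E\int\Big|\sum_\theta\varpi(\theta)D(y,X_j,U_\theta)\Big|dy,$$
where $X$ is independent of $Z$.

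By property 3, $D(y,x,U)=\sum_{|B|\ge K}D_B(y,x)\xi_B$. Distinct pairs $(B,\theta_B)$ give orthonormal products of predictors, and these are independent of $X_j$. Given $Z$ and $X_j=x$, the second moment of the sum over $\theta$ is therefore
$$\sum_{|B|\ge K}D_B(y,x)^2c_B,\qquad c_B=\sum_{\theta_B}\varpi(\theta_B)^2 .$$
The quantity $c_B$ decreases as $B$ grows. Moreover, $\|D(y,x,U)\|_{L^2}\le\frac12g(y)\|e^{|U|}\|_{L^2}\le2g(y)$. Hence
$$TV_t\le\max_{|B|=K}(Ec_B)^{1/2}.\tag{7}$$

Fix $B$ with $|B|=K$. Note that $Ec_B=E\varpi(\theta_B)$, where $\theta$ now denotes the true parameter. Let $P'$ be the law of $(\theta,Z)$ obtained by deleting from $U_\theta$ the contribution $V$ of the blocks in $B$, in every observation. Under $P'$, the vector $\theta_B$ is uniform and independent of $Z$. Keeping $\varpi$ as the same function of $Z$, we get $E_{P'}\varpi(\theta_B)^2\le E_{P'}\varpi(\theta_B)=R^{-K}$.

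Both conditional densities are at least $g(y-u)/2$. They change by at most $\frac32|v|e^{|v|}g(y-u)$ when $u$ changes by $v$. The $\chi^2$ divergence from $P'$ per observation is thus at most $\frac92E[V^2e^{2|V|}]\le C_2K/s_0$. By the Cauchy–Schwarz inequality,
$$Ec_B\le\big(e^{C_2nK/s_0}R^{-K}\big)^{1/2}.$$
Insert this in (7) and sum over $t$. ∎

### A.4 Proof of lemma 4

The difference $F(X^T\beta+t|X)-\tau$ has the sign of $t$. Its absolute value lies between $L^{-1}\min\{|t|,1/L\}$ and $L|t|$. The upper bound and Assumption 3.2 give the second claim.

The Paley–Zygmund inequality gives $P\big((w^TX)^2\ge\|w\|^2/(2L)\big)\ge1/(64L^6)$. For $\|w\|\le L$, it follows that
$$-w^T\Psi(\beta+w)\ge L^{-1}E\big[|w^TX|\min\{|w^TX|,1/L\}\big]\ge\mu\|w\|^2 .\qquad∎$$

### A.5 Proof of lemma 5

We follow the argument of Belloni and Chernozhukov (2011). For $C_\lambda$ large, with probability at least $1-1/p$,
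$$\Big\|N^{-1}\sum_iX_i\psi_\tau(Y_{i+1}-X_i^T\beta)\Big\|_\infty\le\lambda/2 .$$
Let $w=\tilde\beta-\beta$, and let $S$ be the support of $\beta$. On this event, convexity gives $\|w_{S^c}\|_1\le3\|w_S\|_1$, and hence $\|w\|_1\le4\sqrt s\|w\|$.

For $0<t\le L$, let $Z$ be the supremum over $\|v\|_1\le4\sqrt st$ of the absolute centered sample mean of $\rho_\tau(Y-X^T(\beta+v))-\rho_\tau(Y-X^T\beta)$. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) each cost a factor two inside a convex increasing function. With independent signs $\epsilon_i$ and $u>0$, they give
$$Ee^{uZ}\le E\exp\Big(16u\sqrt st\Big\|N^{-1}\sum_i\epsilon_iX_i\Big\|_\infty\Big)\le2p\,e^{Cu^2st^2/N}.$$
So $Z\le Ct\varsigma$ with probability at least $1-1/p$.

Suppose $\|w\|>t$, and put $v=tw/\|w\|$. By convexity, the penalized objective at $\beta+v$ is no larger than at $\beta$. By Lemma 4, the population excess loss at $\beta+v$ is at least $\mu t^2/2$. Hence $\mu t^2/2\le Z+4\lambda\sqrt st\le Ct\varsigma$. This fails for $t=C'\varsigma$ with $C'$ large, and such a $t$ is at most $L$ when $c_*$ is small. ∎

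### A.6 Proof of lemma 6

Put $w=\tilde\beta-\beta$. We have $E[k_i|X_i]\le L$, and $E[k_i|X_i]\ge1/L$ whenever $|X_i^Tw|+h\le1/L$. For small $c_*$, Assumption 3.2 and the Cauchy–Schwarz inequality therefore give $\lambda_{\min}(H)\ge1/(2L^2)$.

Fix $j$, put $Z_i=S_i-S_{i-1}$, and let $E_i$ denote expectation given the earlier observations. Then $E_iZ_i=Ha_i-e_j$, and the choice of $a_i$ ensures
$$v_i^TE_iZ_i\le-\|v_i\|+|v_{i,j}|\le0.\tag{8}$$

For integers $q\ge2$, we have $E[k_i^q|X_i]\le L(2h)^{1-q}$. So each coordinate satisfies $E_i|Z_{i,l}|^q\le q!\,C^qh^{1-q}$. Since $\gamma/h\le C\varsigma^{2/3}$ is small,
$$E_i\big[e^{\gamma|Z_{i,l}|}-1-\gamma|Z_{i,l}|\big]\le C\gamma^2/h=C\log p/N.\tag{9}$$

Let $\Xi_i=\sum_l\cosh(\gamma S_{i,l})$. We use the inequality
$$\cosh(a+z)\le\cosh a+z\sinh a+(e^{|z|}-1-|z|)\cosh a .$$
With (8) and (9), it gives $E_i\Xi_i\le(1+C\log p/N)\Xi_{i-1}$, and so $E\Xi_N\le p^C$. By Markov's inequality, $\gamma\|S_N\|_\infty\le C\log p$ with probability at least $1-p^{-2}$.

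Inequality (9) also gives $E_i\exp\{\pm\gamma(Z_{i,l}-E_iZ_{i,l})\}\le p^{C/N}$. The same bound therefore holds for the martingale
$$\sum_i(Z_i-E_iZ_i)=S_N-N(H\bar a_j-e_j).$$
Subtract, divide by $\gamma N$, and take a union bound over $j$. ∎

### A.7 Proof of lemma 7

*The mean recursion.* The polynomial $\Phi_i$ is affine in each of its independent inputs. Hence
$$b_{m+1}=b_m+\eta E[X\,\Phi(\partial)\psi^h(Y)],\qquad\Phi(z)=(1-zv)\prod_{k<l}\sum_{j=0}^{J_{mk}}\frac{(-zw_k)^j}{j!},$$
where $h=h_m$, $l=l_m$, $v=X^T(b_m-b_l)$ and $w_k=X^T(b_{k+1}-b_k)$. This recursion does not involve $N$, and it defines $b_m$ for all $m$. Put $w=\sum_{k<l}w_k=X^Tb_l$.

Choose $\eta=\mu/(4L^6)$, $r_0=(1-\mu^2/(4L^6))^{1/2}$ and $r=(1+r_0)/2$. By Lemma 4,
$$\|b+\eta\Psi(b)-\beta\|\le r_0\|b-\beta\|\quad\text{whenever }\|b-\beta\|\le L.\tag{10}$$
Assume inductively that $\|b_k-\beta\|\le Lr^k$ for $k\le m$, which holds for $m=0$. We show that
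$$\|E[X\,\Phi(\partial)\psi^h(Y)]-\Psi(b_m)\|\le Ch^2,\tag{11}$$
with $C$ independent of $c_0$. Then (10) closes the induction once $\eta Cc_0\le(r-r_0)L$. Note that $\|b_m-b_l\|\le2h$ by the definition of $l$.

*Smoothing and linearization.* The variable $\zeta$ is symmetric with finite variance. So the function
$$t\mapsto E[\psi^h(Y-t)|X]=\tau-E_\zeta F(t-h\zeta|X)$$
is within $Ch^2$ of $\tau-F(t|X)$, and its derivative is $L$-Lipschitz. Therefore
$$\big|E[\psi^h(Y-w)-v\,\partial\psi^h(Y-w)\,|\,X]-\tau+F(X^Tb_m|X)\big|\le C(h^2+v^2).\tag{12}$$

*Truncation.* The characteristic function $\chi$ of $\zeta$ vanishes outside $[-1,1]$. By Fourier inversion,
$$\psi^h(y)=\tau-\frac12+\frac1\pi\int_0^{1/h}\chi(ht)\frac{{\rm Im}\,e^{\mathrm ity}}t\,dt.\tag{13}$$
In particular, $|\partial^k\psi^h|\le h^{-k}$ for $k\ge1$, and also for $k=0$ by the definition of $\psi^h$.

Write $J_k=J_{mk}+1$, $R_k=(|w_k|/h)^{J_k}/J_k!$ and $R_*=\prod_{k<l}(1+R_k)-1$. For $0\le t\le1/h$, the $k$th Taylor factor of $\Phi(\mathrm it)$ is within $thR_k$ of $e^{-\mathrm itw_k}$. Thus
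$$|\Phi(\mathrm it)-(1-\mathrm itv)e^{-\mathrm itw}|\le(1+|v|/h)\,thR_* .$$
Since $\Phi(0)=1$, formula (13) gives
$$|\Phi(\partial)\psi^h(Y)-\psi^h(Y-w)+v\,\partial\psi^h(Y-w)|\le(1+|v|/h)R_*.\tag{14}$$

For $k<l$, put $\alpha_k=Lr^k/h>1$ and $q_k=8(k+1)^2$. Since $\|b_{k+1}-b_k\|\le2\alpha_kh$, Assumption 3.2 gives, for $C_0$ large,
$$\|R_k\|_{L^{q_k}}\le\big(2eL\alpha_k\sqrt{q_k/J_k}\big)^{J_k}\le e^{-J_k}\le h^2e^{-k-1}.$$
The last step uses $\log(1/h)\le\alpha_k^2+k\log(1/r)$. Because $\sum_k1/q_k\le1/4$, expanding the product and applying Hölder's inequality gives $\|R_*\|_{L^4}\le e^{h^2}-1\le2h^2$.

The right sides of (12) and (14) thus have $L^2$ norm at most $Ch^2$. By the Cauchy–Schwarz inequality, this proves (11).

*The count.* For $k<l_m$, we have $J_{mk}\le C(k+1)^2r^{2k-m}$. The sequence $T_m$ is increasing, so (1) gives
$$T_{m+1}\le2+T_m+3\sum_{k<l_m}J_{mk}T_{k+1}.$$
With $u_m=r^mT_m$, this yields
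$$u_{m+1}\le ru_m+\Sigma_m,\qquad\Sigma_m=2+C\sum_{k=1}^mk^2r^ku_k .$$
As $\Sigma_m$ is nondecreasing, induction gives $u_{m+1}\le\Sigma_m/(1-r)$. Hence $\Sigma_{m+1}\le(1+C(m+1)^2r^{m+1})\Sigma_m$. The product of these factors converges, so $u_m$ is bounded. ∎

### A.8 Proof of lemma 8

For a random vector $V$, define the norm
$$[V]=\|EV\|+\sqrt p\sup_{\|a\|=1}\|a^T(V-EV)\|_{L^4}.$$
Minkowski's inequality gives $(E\|V\|^4)^{1/4}\le[V]$.

*One monomial.* Let $V_1,\dots,V_\nu$ be independent of each other and of a batch, and let $|\phi|\le1$. Put
$$V=N^{-1}\sum_iX_i\phi(Y_{i+1})\prod_kX_i^TV_k,\qquad\Lambda_\nu=(2L\sqrt{\nu+1})^{\nu+1}.$$
We claim that
$$[V]\le\Lambda_\nu\big(1+\nu+3\sqrt{p/N}\big)\prod_k[V_k].\tag{15}$$

Fix a unit vector $a$. For deterministic $v_k$, Hölder's inequality bounds the $L^4$ norm of $(a^TX)\phi(Y)\prod_kX^Tv_k$ by $\Lambda_\nu\prod_k\|v_k\|$. Its expectation $\mathcal L(v_1,\dots,v_\nu)$ is multilinear and obeys the same bound. In particular, $\|EV\|\le\Lambda_\nu\prod_k[V_k]$.

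Given the $V_k$, the variable $a^TV$ is an average of i.i.d. terms. Hence
$$\|a^TV-\mathcal L(V_1,\dots,V_\nu)\|_{L^4}\le3N^{-1/2}\Lambda_\nu\prod_k[V_k].$$

Finally, replace each $V_k$ in $\mathcal L$ by its mean, one at a time. Each difference is a linear functional of $V_k-EV_k$ whose coefficient vector is independent of $V_k$. Its $L^4$ norm is therefore at most $p^{-1/2}\Lambda_\nu\prod_k[V_k]$. These three bounds prove (15).

*The recursion.* The hypothesis implies $p\le n^2$, so $t_n\le C\log n$ and $N\ge cn/\log^2n$.

Consider the construction of $\hat b_{k+1}$ for some $k<m$. It has $\nu\le T_m\le\log n$ inputs, each the difference of two copies. Also $h_k^{-2}\le C\log n$, because $h_0$ is a constant and $h_k^{-2}\le J_{k0}\le T_m$ for $k\ge1$.

Each term in the expansion of $\Phi_i(\partial)\psi^{h_k}$ uses a different subset of the inputs. Its coefficient is a function of $Y_{i+1}$ bounded by $h_k^{-\nu}$. Sum (15) over these subsets, and use $1+[V-V']\le(1+[V])(1+[V'])$. This gives
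$$1+[\hat b_{k+1}]\le\Big\{1+\eta h_k^{-\nu}\Lambda_\nu\big(1+\nu+3\sqrt{p/N}\big)\Big\}\prod(1+[\hat b]),$$
where the product runs over the $2\nu$ copies.

The factor in braces is at most $(C\log^3n\sqrt{p/n})^\nu$. Since $p/n\ge\log n$, this is at most $(p/n)^{4\nu}$ for large $n$. By (1), $T_{k+1}-1$ is the sum of the counts of those $2\nu$ copies. Induction therefore gives
$$1+[\hat b_m]\le(p/n)^{2(T_m-1)}\le n^{1/8}.$$
Summing fourth moments over the coordinates,
$$E\|\hat b_m-b_m\|_\infty^4\le p\,(p^{-1/2}n^{1/8})^4\le n^{-1/2}.\qquad∎$$
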